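# A Short Proof of Consistency in Residual Variance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The residual variance is the part of the mean squared error that no regression model can remove. Liitiäinen, Verleysen, Corona and Lendasse showed that nearest neighbor estimators recover it even when the noise is heteroscedastic and the covariates are not identically distributed.

In this paper, their consistency results for the 1-NN estimator and the locally linear estimator are derived from one pigeonhole count and one second moment inequality. The proof needs no bound on mean nearest neighbor distances, no concentration inequality and no separate treatment of bias and variance. It gives convergence in mean square for every normalized difference estimator based on a fixed number of neighbors.

In the last part, the result is applied to the modified 1-NN estimator and the Gamma test.

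*Key words:* residual variance, heteroscedastic noise, nearest neighbor, consistency, pigeonhole principle

## 1 Introduction

The noise level of a regression problem can be estimated without fitting a model, by comparing outputs whose inputs are close. The main theoretical result of Liitiäinen, Verleysen, Corona and Lendasse [11] is that this works whenever the regression function and the variance function are continuous, however the distribution of the inputs varies along the sample. They establish it in two forms. The 1-NN estimator is asymptotically unbiased [11, Theorem 3]. Spokoiny's locally linear estimator [13] is consistent, and it is exactly unbiased in homoscedastic linear models [11, Theorem 7].

Their argument starts from a bound on mean nearest neighbor distances [7] and refers to [5] for the variance. Related results for independent samples are in [8,9]. For i.i.d. samples, general theories are available [3,4,12], some of which do not need continuity. The closest earlier argument is that of Abadie and Imbens [1] for matching estimators, which also conditions on the covariates; see [2, Lemma B.2] for a fixed design version.

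Our aim is a shorter, complete proof of both forms of the result. The usual route has two geometric steps: neighbors are close on average, which controls the bias, and no point is a neighbor too often, which controls the variance. We replace them by a single count and use it in a single inequality. The devices behind the count are classical. Covering arguments for arbitrary samples appear in Kulkarni and Posner [6], and grouping points by direction is the idea of Stone's lemma [14]. The contribution here is to merge them so that the remaining steps can be dropped.

Section 2 fixes the setting, Section 3 contains the count and Section 4 completes the proof. Section 5, which the proof does not use, treats the other two estimators of [11].

## 2 Residual Variance Estimation

### 2.1 Statement of the Problem

We work in the setting of [11]. The pairs $(X_i,Y_i)_{i=1}^\infty$ are independent and take values in $[0,1]^n\times[0,1]$. Each $X_i$ has a density, which may depend on $i$, so the covariates are almost surely distinct. There are continuous functions $m$ and $\sigma$ on $[0,1]^n$ such that for all $i$,

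$$E[Y_i|X_i]=m(X_i),\qquad \mathrm{Var}[Y_i|X_i]=\sigma(X_i).$$

The residual variance of a sample of size $M$ is

$$V_M=\frac1M\sum_{i=1}^M E[(Y_i-m(X_i))^2]=\frac1M\sum_{i=1}^M E[\sigma(X_i)].$$

In [11] this number is treated as independent of $M$ and denoted by $V$. We compare the estimators with $V_M$, which includes that case.

### 2.2 Conditioning on the Covariates

Write $X_1^M=(X_1,\dots,X_M)$. Given $X_1^M$, the outputs $Y_j$ are independent, with means $m(X_j)$ and variances $\sigma(X_j)$. A second moment is the squared mean plus the variance. Hence, for coefficients $a_j$ depending only on $X_1^M$,

$$E\Big[\Big(\sum_j a_jY_j\Big)^2\,\Big|\,X_1^M\Big]=\Big(\sum_j a_jm(X_j)\Big)^2+\sum_j a_j^2\sigma(X_j).\tag{1}$$

## 3 On Nearest Neighbor Sets

Fix $l\ge1$ and let $M>l$. Denote by $N[i,k]$ the index of the $k$-th nearest neighbor of $X_i$ among the other points, with ties broken by index, and set

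$$d_{i,k}=\|X_i-X_{N[i,k]}\|,\qquad S_i=\{i,N[i,1],\dots,N[i,l]\}.$$

The following deterministic statement says that nearly all neighborhoods are small and avoid a prescribed point.

**Theorem 1** *For each $0<\epsilon\le1$ there is a constant $K=K(n,l,\epsilon)$ with the following property. For any distinct points $X_1,\dots,X_M\in[0,1]^n$ and any index $s$, all but at most $K$ indices $i$ satisfy*

$$d_{i,l}<\epsilon\quad\text{and}\quad s\notin S_i.$$

**Proof** For $i\ne s$, write $X_i=X_s+t_iu_i$ with $t_i>0$ and $\|u_i\|=1$. Partition $[-1,1]^{2n}$ into $Q=Q(n,\epsilon)$ cells of diameter less than $\epsilon$, and put $i$ in the cell containing $(X_i,u_i)$. Discard $s$, and discard from each cell the $l$ indices with the smallest $t_i$ (all of them if there are fewer). At most $K=lQ+1$ indices are discarded.

If $i$ remains, each of the $l$ indices $j$ discarded from its cell satisfies $\|X_i-X_j\|<\epsilon$ and

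$$\|X_i-X_j\|\le(t_i-t_j)+t_j\|u_i-u_j\|<t_i=\|X_i-X_s\|.$$

Thus $d_{i,l}$ is less than both $\epsilon$ and $\|X_i-X_s\|$. □

## 4 Estimators of Residual Variance

### 4.1 A General Difference Estimator

Let $a_{i,j}$, $j\in S_i$, be any measurable functions of $X_1^M$ such that

$$\sum_{j\in S_i}a_{i,j}=0,\qquad \sum_{j\in S_i}a_{i,j}^2=1,\tag{2}$$

and define

$$\hat V_M=\frac1M\sum_{i=1}^M\Big(\sum_{j\in S_i}a_{i,j}Y_j\Big)^2.\tag{3}$$

The squared error of such an estimator is an average over pairs of terms. Theorem 1 shows that nearly every pair contributes almost nothing.

**Theorem 2** *Under (2), $E[(\hat V_M-V_M)^2]\to0$ as $M\to\infty$.*

**Proof** Set $c=l+1$ and

$$\xi_i=\Big(\sum_{j\in S_i}a_{i,j}Y_j\Big)^2-\sigma(X_i).$$

By the Cauchy–Schwarz inequality the square lies in $[0,c]$, so $|\xi_i|\le c$. Given $0<\delta\le1$, choose $0<\epsilon\le1$ so that $m$ and $\sigma$ change by at most $\delta$ over distances less than $\epsilon$. When $d_{i,l}<\epsilon$, (1) and (2) give

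$$\big|E[\xi_i|X_1^M]\big|=\Big|\Big(\sum_{j\in S_i}a_{i,j}\big(m(X_j)-m(X_i)\big)\Big)^2+\sum_{j\in S_i}a_{i,j}^2\big(\sigma(X_j)-\sigma(X_i)\big)\Big|\le l\delta^2+\delta\le c\delta.\tag{4}$$

Fix $X_1^M$ and an index $h$, and apply Theorem 1 to each $s\in S_h$. All but at most $cK$ indices $i$ have $d_{i,l}<\epsilon$ and $S_i\cap S_h=\emptyset$. For these, $\xi_i$ and $\xi_h$ are conditionally independent, so (4) gives $E[\xi_i\xi_h|X_1^M]\le c^2\delta$. For the others, $\xi_i\xi_h\le c^2$. Averaging over $i$ and $h$ and taking expectations, we obtain

$$E\Big[\Big(\frac1M\sum_{i=1}^M\xi_i\Big)^2\Big]\le c^2\delta+\frac{c^3K}{M}.\tag{5}$$

Since $\delta$ is arbitrary, the left side tends to zero. Finally, $\hat V_M-V_M$ differs from $\frac1M\sum_i\xi_i$ by $\frac1M\sum_i(\sigma(X_i)-E[\sigma(X_i)])$, whose mean square is at most $1/M$ by independence. □

The two results of [11] now follow by choosing the coefficients.

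### 4.2 The 1-NN Estimator

The 1-NN estimator, or Delta test, is

$$\hat V_M^1=\frac1{2M}\sum_{i=1}^M(Y_i-Y_{N[i,1]})^2.$$

The next statement contains [11, Theorem 3].

**Theorem 3** *As $M\to\infty$, $\hat V_M^1-V_M\to0$ in mean square. In particular, $|E[\hat V_M^1]-V_M|\to0$.*

**Proof** Apply Theorem 2 with $l=1$ and coefficients $(1,-1)/\sqrt2$. □

Asymptotic unbiasedness alone does not even need Theorem 1. Cut $[0,1]^n$ into $q$ cells of diameter less than $\epsilon$. At most $q$ points are alone in their cells, and (4) applies to every other point. Therefore

$$|E[\hat V_M^1]-V_M|\le2\delta+2q/M,$$

which is a complete proof of [11, Theorem 3].

### 4.3 A Locally Linear Estimator

Let the weights $\omega_{i,1},\dots,\omega_{i,l}$ be measurable functions of $X_1^M$ satisfying

$$\sum_{k=1}^l\omega_{i,k}=1,\qquad \sum_{k=1}^l\omega_{i,k}(X_{N[i,k]}-X_i)=0.\tag{6}$$

No restriction is placed on their sign or size. They exist almost surely when $l\ge n+1$, because any $n+1$ of the covariates are almost surely affinely independent. The estimator of [13] is

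$$\hat V_M^3=\frac1M\sum_{i=1}^M\frac{\big(Y_i-\sum_{k=1}^l\omega_{i,k}Y_{N[i,k]}\big)^2}{1+\sum_{k=1}^l\omega_{i,k}^2}.$$

The next statement contains both parts of [11, Theorem 7].

**Theorem 4** *As $M\to\infty$, $\hat V_M^3-V_M\to0$ in mean square, and hence in probability. If $m(x)=w^Tx+b$ and $\sigma$ equals a constant $V$, then $E[\hat V_M^3]=V$ for every $M>l$.*

**Proof** The estimator is (3) with coefficients

$$\frac{(1,-\omega_{i,1},\dots,-\omega_{i,l})}{\big(1+\sum_k\omega_{i,k}^2\big)^{1/2}}.$$

These satisfy (2), so Theorem 2 applies. In the linear case, (6) gives $\sum_ja_{i,j}m(X_j)=0$. By (1), every term of (3) then has conditional mean $V$. □

### 4.4 Comparison with Earlier Proofs

The proof in [11] quotes a bound on how often a point can be a neighbor. From it, the authors bound the overlap of the neighbor balls, integrate to obtain moments of the distances, and return to probabilities through the inequalities of Jensen and Chebyshev. They then split the estimator into signal, noise and cross terms. The variance needs a further argument, which is left to [5]. The route of [1] is more direct, but it still uses a packing estimate for the mean distance, a separate bound on the number of matches, and separate calculations of bias and variance. The Efron–Stein approach also has to follow the changes in the neighbor graph when a point is replaced.

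Here Theorem 1 is all of the geometry, and (5) handles bias and variance together. No result on nearest neighbors is quoted.

Compactness alone would not give consistency, which is why the cells in Theorem 1 record directions. In a Hilbert space with orthonormal basis $(e_i)$, the points $X_1=0$ and $X_i=e_i/i$, $i\ge2$, form a compact set, and $N[i,1]=1$ for all $i\ge2$. With independent outputs uniform on $[0,1]$, the 1-NN estimator tends to $\frac1{24}+\frac12(Y_1-\frac12)^2$ instead of $\frac1{12}$.

## 5 Further Estimators

### 5.1 The Modified 1-NN Estimator

The estimator of [8], in the form analyzed in [11], is

$$\hat V_M^4=\frac1M\sum_{i=1}^M(Y_i-Y_{N[i,1]})(Y_i-Y_{N[i,2]}).$$

Moments of the distances become useful when a rate of convergence is wanted. The following bound implies [11, Theorem 2], where the constant is $3^{2\alpha}k^{2\alpha}n^{\alpha/2}$. Bounds of this kind are known [10]. We include a proof by the standard selection of maximal dyadic cubes.

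**Theorem 5** *For distinct points in $[0,1]^n$, $1\le k<M$ and $0<\alpha\le n$,*

$$\frac1M\sum_{i=1}^Md_{i,k}^\alpha\le(2\sqrt n)^\alpha(k/M)^{\alpha/n}.$$

**Proof** In the nested dyadic partitions of $[0,1]^n$, let $C_i$ be the largest cube that contains $X_i$ and holds at most $k$ sample points. Its parent holds at least $k+1$ points, so $d_{i,k}^n\le(2\sqrt n)^n\,\mathrm{vol}(C_i)$. By maximality, any two of the $C_i$ are equal or disjoint, and each occurs at most $k$ times. Thus $\sum_i\mathrm{vol}(C_i)\le k$. This proves the case $\alpha=n$, and Jensen's inequality gives the rest. □

**Theorem 6** *As $M\to\infty$, $\hat V_M^4-V_M\to0$ in mean square. If $m$ is Lipschitz continuous, then*

$$|E[\hat V_M^4]-V_M|=O(M^{-\min\{2/n,1\}}).$$

*If in addition $\sigma$ is constant, the same bound holds for $\hat V_M^1$.*

**Proof** With $j=N[i,1]$ and $h=N[i,2]$,

$$(Y_i-Y_j)(Y_i-Y_h)=\tfrac12(Y_i-Y_j)^2+\tfrac12(Y_i-Y_h)^2-\tfrac12(Y_j-Y_h)^2.$$

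Theorem 2 applies to the average of each of the three half squares, which gives the first claim. By (1), the product has conditional mean

$$\sigma(X_i)+(m(X_i)-m(X_j))(m(X_i)-m(X_h)).$$

For constant $\sigma$, the 1-NN term has conditional mean $\sigma+\frac12(m(X_i)-m(X_j))^2$. In both cases the difference from $\sigma(X_i)$ is at most $L^2d_{i,2}^2$ in absolute value, where $L$ is the Lipschitz constant. Apply Theorem 5 with $\alpha=2$ if $n\ge2$. If $n=1$, use $d_{i,2}^2\le d_{i,2}$ and $\alpha=1$. □

These are the rates in [11, Theorems 4 and 8]. The relation "$\limsup>0$" printed there fails for constant $m$. We read it as "$\limsup<\infty$", which is what the proof of Theorem 8 there establishes.

### 5.2 The Gamma Test

For $l\ge2$, the Gamma test $\hat V_M^2$ is the intercept of the least squares line through the points $(D_k,\gamma_k)$, $1\le k\le l$, where

$$D_k=\frac1M\sum_{i=1}^Md_{i,k}^2,\qquad\gamma_k=\frac1{2M}\sum_{i=1}^M(Y_i-Y_{N[i,k]})^2.$$

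Extrapolating to zero is stable when the $D_k$ are sufficiently spread out.

**Theorem 7** *If $D_l/(D_l-D_1)$ is bounded in probability, then $\hat V_M^2-V_M\to0$ in probability.*

**Proof** By Theorem 2, $R=(\sum_k(\gamma_k-V_M)^2)^{1/2}$ tends to zero in probability. Let $\bar D\le D_l$ be the mean of the $D_k$. Since $\sum_k(D_k-\bar D)^2\ge(D_l-D_1)^2/2$, the Cauchy–Schwarz inequality bounds the absolute value of the fitted slope by $\sqrt2R/(D_l-D_1)$. The line passes through the centroid of the points, so

$$|\hat V_M^2-V_M|\le R\Big(1+\frac{\sqrt2\,D_l}{D_l-D_1}\Big).\qquad\square$$

Theorem 5 of [11], stated there with a reference to [7], assumes instead that the ratios $D_{k+1}/D_k$ are bounded in probability. The following example shows that this condition, as printed, is not sufficient.

Take $n=6$ and $l=2$, and let $Y_i$ be the first coordinate of $X_i$, so that $V_M=0$. Put $s_t=\kappa t^{-1/5}$. Since $\sum_ts_t^6<\infty$, for small $\kappa$ we can successively choose $z_t\in[\frac14,\frac34]^6$ outside the balls of radius $6s_u$ about $z_u$, $u<t$. Center at $z_t$ an equilateral triangle $ABC$ of side $s_t$, with $BC$ parallel to the first axis.

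Let $(X_{3t-2},X_{3t-1},X_{3t})=(A_t,B_t,C_t)$ be independent and uniform on small balls lying within $2^{-t}s_t/10$ of the respective vertices. Place the balls so that always

$$\|A_t-B_t\|<\|A_t-C_t\|<\|B_t-C_t\|.$$

In a complete triple, the two nearest neighbors of each point are the other two points. For $M=3T$, write $\Sigma=\sum_{t\le T}s_t^2$, which has order $M^{3/5}$. Then, uniformly over realizations,

$$MD_1=3\Sigma+O(1),\qquad M(\gamma_2-\gamma_1)=\tfrac34\Sigma+O(1),$$

$$0<M(D_2-D_1)=2\sum_{t\le T}\big(\|B_t-C_t\|^2-\|A_t-B_t\|^2\big)=O(1).$$

An incomplete triple changes $MD_k$ by $O(1)$, so $D_2/D_1\to1$ along all $M$ and the printed condition holds. However,

$$\hat V_M^2=\gamma_1-D_1\frac{\gamma_2-\gamma_1}{D_2-D_1}$$

tends to $-\infty$ along $M=3T$, because $\gamma_1\le1$ and the subtracted term is at least of order $M^{1/5}$.

## 6 Conclusion

The heteroscedastic consistency results of [11] follow from one observation: for any given neighborhood, all but a bounded number of the others are small and disjoint from it. This proves the theorems on the 1-NN and locally linear estimators under the original assumptions, and strengthens their conclusions to convergence in mean square. The same result covers the modified 1-NN estimator and, under a corrected hypothesis, the Gamma test.
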